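# Two-Sided Estimates of Boundary Effects in Tikhonov Regularization with an Arbitrary Measure

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be any finite positive measure on $[0,1]$ with at least $m$ points in its support, and let $f_\lambda$ solve

$$\min_{u\in H^m[0,1]}\Big\{\lambda|u|_m^2+\int(f-u)^2\,d\mu\Big\}.$$

To $\mu$ and $\lambda$ we attach a local scale $\rho(x)$. We show that if $f\in W_p^r$, $m\le r\le 2m$, $1<p<\infty$, and $\lambda$ is below an explicit threshold, then

$$R+\sum_{j=0}^m\|\rho^{j-m}(f-f_\lambda)^{(j)}\|_p\asymp R+\beta_0+\beta_1,\qquad R=\|\rho^{r-m}f^{(r)}\|_p,$$

with constants depending only on $m$ and $p$. Each boundary term $\beta_z$ is computed from the derivatives of $f$ at $z$, and from $\mu$ near $z$, by solving one $m\times m$ linear system. Using a slowly varying majorant of $\rho$, we also bound the unweighted errors for $1\le p\le\infty$. Utreras's rates for Lebesgue measure are a special case. The extension he predicted for smoothing splines on $n$ equally spaced points holds for $\lambda\ge cn^{-2m}$ and in general fails when $\lambda n^{2m}\to0$.

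## 1. Introduction

We write $W_p^r$ for the Sobolev spaces on $[0,1]$, $H^r=W_2^r$, and $|u|_j=\|u^{(j)}\|_2$. The norm of $L_p(I)$ is $\|\cdot\|_{p,I}$, the exponent conjugate to $p$ is $q$, and $B(x,s)=[x-s,x+s]\cap[0,1]$. Positive constants $C,c$ depend only on the integer $m\ge1$, unless otherwise indicated.

Let $\mu$ be a finite positive Borel measure on $[0,1]$ whose support has at least $m$ points. For $\lambda>0$ and continuous $f$, the regularizer $f_\lambda$ is the unique solution of

$$\min_{u\in H^m}\Big\{\lambda|u|_m^2+\int(f-u)^2\,d\mu\Big\}.\tag{1}$$

For discrete $\mu$ it is a smoothing spline. Ragozin [12] estimated the error for $f\in H^k$, $k\le m$. Rice and Rosenblatt [13] found, for cubic splines, that the error for smoother $f$ is governed by the end points. The result for general $m$ is the following [16, Theorem 8].

**Theorem 1 (Utreras).** *Let $\mu$ be Lebesgue measure, $m-1\le k\le 2m-2$, and let $f\in H^{2m}$ satisfy*

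$$f^{(l)}(0)=f^{(l)}(1)=0,\qquad m\le l\le k.\tag{2}$$

*Then $|f-f_\lambda|_j^2=O(\lambda^{(2k+3-2j)/2m})$ as $\lambda\to0$, for $0\le j\le m$.*

This is an upper bound, for one measure and for $p=2$. At the end of [16] the same rate is predicted, without proof, for smoothing splines.

Other designs have been treated through interpolation spaces by Cox [3], and through Green's functions by Nychka [10] and by Eggermont and LaRiccia [4]. These works require the design to be close to a density bounded above and below. For $m=1$, weighted estimates for general Sturm–Liouville equations on the line are given in [1], and a density vanishing like a power is studied in [15]. We know of no result that determines the boundary effect for a general measure.

We do this here. For an interval $I$ put

$$\pi(I)=\inf\Big\{\int_IP^2\,d\mu:\ P\text{ monic of degree }m-1\Big\},$$

and for $0<\lambda\le\pi([0,1])$ define

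$$\rho(x)=\min\{s>0:\ s\,\pi(B(x,s))\ge\lambda\}.\tag{3}$$

This is a scale of the type introduced by Otelbaev in spectral theory (cf. [9]). For Lebesgue measure $\rho\asymp\lambda^{1/2m}$. For a discrete measure $\rho(x)$ tends, as $\lambda\to0$, to the distance from $x$ to the $m$th nearest node.

Our main result, Theorem 8, estimates the error in terms of $\rho$, with constants independent of $\mu$, $\lambda$ and $f$. The measure may have gaps, clusters, atoms of any size, or a singular part. The exponents of Theorem 1 turn out to depend on the measure: for the weight $(t(1-t))^\alpha$, $\alpha\ge0$, the denominator $2m$ becomes $2m+\alpha$.

In Section 2 we expand $f_\lambda$ in interpolating splines and deduce a preliminary bound from Shadrin's theorem. In Section 3 we localize the problem at the scale $\rho$ and identify the boundary terms. Section 4 contains the main theorem, lower bounds for each derivative, and the applications to doubling measures and smoothing splines.

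## 2. The Expansion in Natural Splines

Put $\nu=\mu/\lambda$, $e=f-f_\lambda$, and

$$a(u,v)=\int_0^1u^{(m)}v^{(m)}\,dt+\int uv\,d\nu.$$

The Euler equation of (1) is $\int f_\lambda^{(m)}v^{(m)}=\int ev\,d\nu$ for $v\in H^m$. Testing it with $v(t)=\int_t^1(x-t)^{m-1}\phi(x)\,dx$ gives

$$f_\lambda^{(m)}(x)=\frac{(-1)^m}{(m-1)!}\int_{[0,x)}(x-t)^{m-1}e(t)\,d\nu(t)\quad\text{a.e.}\tag{4}$$

Thus $f_\lambda\in W_\infty^m$, and the Euler equation extends to $v\in W_1^m$. For $f\in W_p^m$, $1\le p\le\infty$, we therefore have

$$a(e,v)=\int_0^1f^{(m)}v^{(m)},\qquad v\in W_q^m.\tag{5}$$

The rest of this section combines two known facts. The first is proved in [14]; for this form see [11, Theorem 5.1].

**Theorem 2 (Shadrin).** *Let $N_i$ be the B-splines of order $m$ on any knot sequence with $m$-fold end knots, normalized by $\sum N_i=1$, and let $M_i=N_i/\int N_i$. Then the matrix $G=(\int M_iN_l)$ satisfies $\|G^{-1}\|_\infty\le C$.*

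For a finite set $X$ of at least $m$ points, let $S_Xf$ be the natural spline, that is, the minimizer of $|u|_m$ subject to $u=f$ on $X$. The second fact is a form of the identity for determinantal sampling due to Fanuel, Schreurs and Suykens [5]. We include a direct proof.

**Lemma 3.** *If $\mu$ has finite support, then $f_\lambda$ is a convex combination of splines $S_Xf$ with $X\subset\operatorname{supp}\mu$, $\#X\ge m$.*

*Proof.* Take weights $c_i\in[0,\infty]$, at least $m$ of them nonzero. Let $u_c$ minimize $|u|_m^2+\sum c_i(u-f)(t_i)^2$, where an infinite weight means interpolation. We use induction on the number of weights in $(0,\infty)$. If there is none, or if exactly $m$ weights are nonzero, then $u_c$ is some $S_Xf$.

Otherwise choose $c_i\in(0,\infty)$, and let $u^0,u^\infty$ be the minimizers with $c_i$ replaced by $0,\infty$. On the space of $v\in H^m$ vanishing at the nodes of infinite weight, the functional with $c_i=0$ has at $u^0+v$ the value $\text{const}+\langle v,v\rangle$, for a Hilbert inner product. Let $g$ represent evaluation at $t_i$ in this space, and put $d=(f-u^0)(t_i)$. Minimizing $\langle v,v\rangle+c_i(d-v(t_i))^2$ gives

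$$u_c=u^0+\theta\,\frac{d}{g(t_i)}\,g,\qquad\theta=\frac{c_ig(t_i)}{1+c_ig(t_i)}\in(0,1).$$

The same formula with $\theta=1$ gives $u^\infty$. Hence $u_c=(1-\theta)u^0+\theta u^\infty$. ∎

**Lemma 4.** *For all $\lambda>0$, $1\le p\le\infty$, $f\in W_p^m$ and $0\le j\le m$, we have $\|e^{(j)}\|_p\le C\|f^{(m)}\|_p$.*

*Proof.* Consider first $S_Xf$, with $X=\{x_1<\dots<x_n\}$. By Peano's formula for divided differences, $(S_Xf)^{(m)}$ is the orthogonal projection of $f^{(m)}$ onto the span of the B-splines with knots $x_i,\dots,x_{i+m}$. Their matrix is a principal submatrix of a matrix $G$ as in Theorem 2.

By the total positivity of B-splines [7], $G$ is totally nonnegative. The inverse $(b_{il})$ of any principal submatrix therefore satisfies $(-1)^{i+l}b_{il}\ge0$. Deleting an index $k$ replaces $b_{il}$ by $b_{il}-b_{ik}b_{kl}/b_{kk}$. By the sign pattern, this has modulus $|b_{il}|-|b_{ik}b_{kl}|/b_{kk}\le|b_{il}|$.

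So the projection has norm at most $C$ on $L_\infty$, and by symmetry and interpolation on every $L_p$. This bounds $(f-S_Xf)^{(m)}$. Each lower derivative has a zero by Rolle's theorem, and so obeys the same bound. Lemma 3 now settles the case of finite support.

In general, let $\mu_n$ be the image of $\mu$ under $t\mapsto\lfloor nt\rfloor/n$. The unit ball of $H^m$ is bounded and equicontinuous in $C[0,1]$. Hence the corresponding forms converge in norm to the coercive form $a$, and the functionals $v\mapsto\int fv\,d\mu_n$ also converge in norm. The regularizers thus converge in $H^m$. Passing to a subsequence whose derivatives converge a.e. gives the result. ∎

## 3. The Local Behavior of the Error

From now on we assume $0<\lambda\le\pi([0,1])$, except in Corollary 11. The minimum in (3) is attained, because $s\int_{B(x,s)}P^2d\mu$ is nondecreasing and right continuous in $s$ for each $P$. Since $B(x,s)\subset B(y,s+|x-y|)$, we have

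$$0<\rho\le1,\qquad|\rho(x)-\rho(y)|\le|x-y|.$$

In the definition of $\pi(I)$, for closed $I$, we may require the zeros of $P$ to lie in $I$. Indeed, moving each zero to the nearest point of $I$ does not increase $|P|$ there.

We first show that a function which is large compared with one of its derivatives is detected by $\nu$. The lemma needs no upper bound on the mass of $\nu$.

**Lemma 5.** *Let $\rho(x)\le s\le1$, $I=B(x,2s)$, $1\le j\le m$, $u\in W_1^j$, and $U=\|u\|_{\infty,I}$. Then either $U\le Cs^{j-1}\|u^{(j)}\|_{1,I}$, or there is $v\in C^\infty(\mathbb R)$, supported in $(x-2s,x+2s)$, such that*

$$U\le\int uv\,d\nu,\qquad|v^{(i)}|\le Cs^{2m-1-i}\quad(0\le i\le2m).$$

*Proof.* Let $d=|I|\in[s,4s]$, and suppose $U>2d^{j-1}\|u^{(j)}\|_{1,I}$. By Rolle's theorem, the Lagrange interpolant of $u$ at distinct points $t_1,\dots,t_j\in I$ differs from $u$ by at most $U/2$ on $I$. Let $V$ be the modulus of the Vandermonde determinant of these points, and $V_i$ the same with $t_i$ omitted. Lagrange's formula gives

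$$UV\le2d^{j-1}\sum_{i=1}^j|u(t_i)|V_i.\tag{6}$$

We apply this at weighted Fekete points. Put $\omega=|u|+\varepsilon$ with $\varepsilon>0$, and choose $t_1,\dots,t_{j-1}\in I$ to maximize $V_j/\prod_{l<j}\omega(t_l)$. For any $t_j=t\in I$, maximality gives $\omega(t_i)V_i\le\omega(t)V_j$. Then (6) yields

$$U\prod_{l<j}|t-t_l|\le2jd^{j-1}\omega(t).$$

Let $\varepsilon\to0$ along a sequence for which the points converge, and adjoin $m-j$ further zeros in $I$. We obtain a monic $P$ of degree $m-1$, with zeros in $I$, such that $U|P|\le2md^{m-1}|u|$ on $I$.

In particular, every zero of $u$ in $I$ is a zero of $P$. Let $Y=\pm\prod((t-\xi)/d)$, where $\xi$ runs over the sign changes of $u$ in $I$, with the sign chosen so that $uY\ge0$. Then $|P|\le d^{m-1}|Y|$, and so

$$uY\ge cUs^{2-2m}P^2\quad\text{on }I.$$

Let $\varphi\ge0$ be a standard cutoff supported in $(x-2s,x+2s)$ and equal to $1$ on $[x-s,x+s]$. By (3), $\int_{B(x,s)}P^2d\nu\ge1/s$. Hence $v=Cs^{2m-1}\varphi Y$ has the required properties. ∎

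For a positive function $h$, define the function

$$[u]_h=\sum_{j=0}^mh^{j-m}|u^{(j)}|.$$

**Theorem 6.** *There is $\eta=\eta(m)\in(0,1/12]$ with the following property. Let $h$ be Lipschitz with $\rho\le h\le1$, and let $u\in W_p^m$ and $0\le g\in L_p$ satisfy*

$$|a(u,v)|\le\int_0^1g\,[v]_h\qquad\text{for all }v\in W_q^m.\tag{7}$$

(i) *If $1<p<\infty$, then $\|[u]_h\|_p\le C_p\|g\|_p$.*

(ii) *If $1\le p\le\infty$, $|h'|\le1/12$, and $w>0$ is Lipschitz with $|w'|\le\eta w/h$, then $\|w[u]_h\|_p\le C\|wg\|_p$.*

*Proof.* Put $Ag(x)=h(x)^{-1}\int_{B(x,6h(x))}g$. We first prove that

$$[u]_h\le|u^{(m)}|+CA(|u^{(m)}|+g).\tag{8}$$

Start from $y=x$. As long as $B(y,2h(y))$ contains a point where $h<h(y)/2$, move $y$ to such a point. Since $\min h>0$, the process stops. With $s=h(y)$ we then have $|y-x|\le4h(x)$, $s\le h(x)$, and $h\ge s/2$ on $I=B(y,2s)$.

Let $F=\int_{B(x,6h(x))}(|u^{(m)}|+g)$, and apply Lemma 5 at $y$ with $j=m$. In the second alternative $[v]_h\le Cs^{m-1}$, so

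$$\|u\|_{\infty,I}\le a(u,v)-\int u^{(m)}v^{(m)}\le Cs^{m-1}F.$$

The first alternative gives the same bound. Taylor's formula and Markov's inequality now give $|u^{(j)}(y)|\le Cs^{m-1-j}F$ for $j<m$. Expanding about $y$, we get $|u^{(j)}(x)|\le Ch(x)^{m-1-j}F$, which is (8).

The operator $A$ is dominated by twelve times the Hardy–Littlewood maximal function, so it is bounded on $L_p$ for $p>1$. If $|h'|\le1/12$, then $|t-x|\le6h(x)$ implies $2h(t)/3\le h(x)\le2h(t)$. By Fubini's theorem $A$ then has norm at most $36$ on $L_1$, and hence on every $L_p$.

Next we estimate $u^{(m)}$ by duality. Given $\phi\in L_q$, choose $\Phi$ with $\Phi^{(m)}=\phi$ and put $E=\Phi-\Phi_\lambda$. By (5), $E$ satisfies (7) with $g=|\phi|$ and with $p,q$ interchanged. Lemma 4 and (8) give $\|[E]_h\|_q\le C'\|\phi\|_q$, where $C'=C_p$ in case (i) and $C'=C$ in case (ii). Therefore

$$\Big|\int\phi u^{(m)}\Big|=|a(u,E)|\le C'\|g\|_p\|\phi\|_q.$$

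Together with (8), this proves (i), and also (ii) for $w=1$.

For general $w$ we use conjugation, as in Combes and Thomas [2]. Extend $w$ as a constant beyond $1$. Put $x_0=0$ and $x_{i+1}=x_i+h(x_i)$, until $1$ is reached or passed. On $[x_i,x_{i+1}]$ the oscillation of $\log w$ is at most $2\eta$. Join the values $\log w(x_i)$ by rescaled copies of a fixed smooth step, constant near its ends, and call the result $\log W$. Then $W\asymp w$ and

$$|(W^{\pm1})^{(i)}|\le C\eta h^{-i}W^{\pm1},\qquad1\le i\le m.$$

Hence $[Wv]_h\asymp W[v]_h$ for every $v$. In $a(Wu,v)-a(u,Wv)$ the terms containing $\nu$ cancel, and so do the terms $Wu^{(m)}v^{(m)}$. By Leibniz's rule and (7),

$$|a(Wu,v)|\le C\int(Wg+\eta W[u]_h)\,[v]_h.$$

The case $w=1$, applied to $Wu$, gives $\|W[u]_h\|_p\le C\|Wg\|_p+C\eta\|W[u]_h\|_p$. It remains to choose $\eta$ with $C\eta\le1/2$. ∎

We now turn to the end points. Let $f\in W_p^r$, $m\le r\le2m$. We integrate by parts in (5), as is done for Fourier coefficients in [16] and in the proof in [8] of Johnson's estimate [6]. The result is

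$$a(e,v)=(-1)^{r-m}\int_0^1f^{(r)}v^{(2m-r)}+\ell_0(v)+\ell_1(v),\tag{9}$$

where

$$\ell_z(v)=(2z-1)\sum_{l=m}^{r-1}(-1)^{l-m}f^{(l)}(z)\,v^{(2m-1-l)}(z).$$

For $z\in\{0,1\}$ put $s_z=\rho(z)/2$ and $J_z=B(z,s_z)$, so that $s_z\le\rho\le3s_z$ on $J_z$. Define

$$\chi_z(t)=\big(1-|t-z|^m/s_z^m\big)_+^m,\qquad d\sigma_z=\chi_z\,d\nu+s_z^{-2m}\,dt\quad\text{on }J_z.$$

Let $Q_z$ be the polynomial of degree less than $m$ determined by the $m$ equations

$$\int t^iQ_z\,d\sigma_z=\ell_z(t^i),\qquad0\le i<m.$$

Let $\kappa_z$ be the Peano kernel of the remainder:

$$\ell_z(v)-\int vQ_z\,d\sigma_z=\int_{J_z}\kappa_zv^{(m)}.\tag{10}$$

For example, $\kappa_0(x)=-\frac1{(m-1)!}\int_{(x,s_0]}(t-x)^{m-1}Q_0(t)\,d\sigma_0(t)$. The boundary term, and a simpler quantity to compare it with, are

$$\beta_z=s_z^{-m}\|Q_z\|_{p,J_z}+\|\kappa_z\|_{p,J_z},\qquad\gamma_z=\sum_{l=m}^{r-1}\rho(z)^{l-m+1/p}|f^{(l)}(z)|.\tag{11}$$

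**Lemma 7.** *For $1\le p\le\infty$ and $z\in\{0,1\}$,*

$$\beta_z\le C\big(\|[e]_\rho\|_{p,J_z}+\|\rho^{r-m}f^{(r)}\|_{p,J_z}\big),\tag{12}$$

$$\frac{c\,\gamma_z}{1+s_z^{2m-1}\nu(J_z)}\le\beta_z\le C\gamma_z.\tag{13}$$

*If $r=m+1$, then $\beta_z\asymp\rho(z)^{1/p}|f^{(m)}(z)|$ for every $\mu$.*

*Proof.* Take $z=0$ and drop the subscript. Replace each of $f,e,Q,v$ by $x\mapsto s^{-m}u(sx)$, where $u$ is the function in question, and replace $\nu$ by $s^{2m-1}\nu(s\,\cdot)$. Both sides of (12) and (13) scale by the same factor, so we may assume $s=1$. Write $\|\cdot\|_\sigma$ for the norm of $L_2(\sigma)$. Since $d\sigma\ge dt$, it controls any fixed norm on polynomials of degree less than $m$.

As $s<\rho(0)$, there is a monic $P$ of degree $m-1$, with zeros in $J$, such that $\|P\|_\sigma^2\le2$. Let $\Lambda v$ be the Hermite interpolant of $v$ at these zeros, with $\Lambda v=0$ if $m=1$. Newton's formula gives $|v-\Lambda v|\le|P|\,\|v^{(m-1)}\|_{\infty,J}$ and

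$$\|\Lambda v\|_{\infty,J}+\|v-\Lambda v\|_\sigma\le C\|v\|_{W_1^m(J)}.\tag{14}$$

We claim that $\beta\le CZ$ whenever $\ell$ has a representation

$$\ell(v)=\int uv\,d\sigma+L(v),\qquad\|u\|_{W_1^m(J)}\le Z,\quad|L(v)|\le Z\|v\|_{W_q^m(J)}.\tag{15}$$

Indeed, the polynomial $Y=Q-\Lambda u$ satisfies

$$\|Y\|_\sigma^2=\int(u-\Lambda u)Y\,d\sigma+L(Y)\le CZ\|Y\|_\sigma.$$

With (14), this gives $\|Q\|_{\infty,J}+\|u-Q\|_\sigma\le CZ$. Applying (10) to $v-\Lambda v$, we get

$$\Big|\int_J\kappa v^{(m)}\Big|=\Big|\int(u-Q)(v-\Lambda v)\,d\sigma+L(v-\Lambda v)\Big|\le CZ\|v\|_{W_q^m(J)}.$$

Taking for $v$ the $m$-fold primitive of an arbitrary function in $L_q(J)$ gives $\|\kappa\|_{p,J}\le CZ$. This proves the claim.

Now test (9) with $\chi v$, extended by zero. Since $\chi=1+O(t^m)$ at $0$, we have $\ell(\chi v)=\ell(v)$. This yields (15) with $u=e$ and

$$L(v)=\int_J\Big(e^{(m)}(\chi v)^{(m)}-ev-(-1)^{r-m}f^{(r)}(\chi v)^{(2m-r)}\Big),$$

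and (12) follows. The choice $u=0$, $L=\ell$ gives the upper bound in (13). The lower bound follows from $|\ell(t^i)|\le\sigma(J)\|Q\|_{\infty,J}$, $0\le i<m$.

Finally, if $r=m+1$, then $\ell(v)=-f^{(m)}(0)v^{(m-1)}(0)$. Hence

$$|f^{(m)}(0)|^2\le\ell(P)^2\le2\|Q\|_\sigma^2=2\ell(Q)\le C|f^{(m)}(0)|\,\beta,$$

which proves the last assertion. ∎

## 4. Convergence Rates for an Arbitrary Measure

We can now prove the main result.

**Theorem 8.** *Let $\mu$ be any finite positive Borel measure on $[0,1]$ with at least $m$ points in its support. Let $0<\lambda\le\pi([0,1])$, $m\le r\le2m$, and $f\in W_p^r$.*

(a) *If $1<p<\infty$ and $R=\|\rho^{r-m}f^{(r)}\|_p$, then*

$$c\,(R+\beta_0+\beta_1)\le R+\sum_{j=0}^m\|\rho^{j-m}(f-f_\lambda)^{(j)}\|_p\le C_p\,(R+\beta_0+\beta_1).\tag{16}$$

(b) *There is $\delta=\delta(m)\in(0,1/12]$ with the following property. Let $h,w$ be positive Lipschitz functions with $\rho\le h\le1$, $|h'|\le\delta$ and $|w'|\le\delta w/h$. Then for $1\le p\le\infty$ and $0\le j\le m$,*

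$$\|w(f-f_\lambda)^{(j)}\|_p\le C\Big(\|wh^{r-j}f^{(r)}\|_p+\sum_{z=0,1}\sum_{l=m}^{r-1}w(z)\,h(z)^{l-j+1/p}|f^{(l)}(z)|\Big).\tag{17}$$

*Here $c,C$ depend only on $m$, and $C_p$ only on $m$ and $p$.*

*Proof.* (a) The left inequality follows from (12). For the right one put $u=e-\chi_0Q_0-\chi_1Q_1$. By (9) and (10),

$$a(u,v)=(-1)^{r-m}\int f^{(r)}v^{(2m-r)}+\sum_z\int_{J_z}\Big(\big(\kappa_z-(\chi_zQ_z)^{(m)}\big)v^{(m)}+s_z^{-2m}Q_zv\Big).$$

We have $|v^{(i)}|\le\rho^{m-i}[v]_\rho$, and equivalence of norms on polynomials gives $\|[\chi_zQ_z]_\rho\|_p\le C\beta_z$. So (7) holds with $h=\rho$ and $\|g\|_p\le R+C(\beta_0+\beta_1)$. Theorem 6(i) completes the proof of (a).

(b) Let $I_z=B(z,h(z)/2)$. For $i<m$,

$$|v^{(i)}(z)|\le\int_{I_z}\big(|I_z|^{-1}|v^{(i)}|+|v^{(i+1)}|\big)\le Ch(z)^{m-1-i}\int_{I_z}[v]_h.$$

By (9), $e$ therefore satisfies (7) with

$$g=h^{r-m}|f^{(r)}|+C\sum_z\sum_{l=m}^{r-1}h(z)^{l-m}|f^{(l)}(z)|\,\mathbf 1_{I_z}.$$

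Take $\delta=\eta/(m+1)$. Then Theorem 6(ii) applies with the weight $wh^{m-j}$. Since $h\asymp h(z)$ and $w\asymp w(z)$ on $I_z$, we obtain (17). ∎

The smallest admissible function in (b) is

$$h(x)=\max_{0\le y\le1}\big(\rho(y)-\delta|x-y|\big).\tag{18}$$

Taking $p=\infty$ and $w(t)=\exp(-\delta|\int_x^tdy/h(y)|)$ in (17) shows that the influence of an end point on the error at $x$ decays exponentially in the metric $dy/h$.

The interior terms cannot be reduced, for any measure or at any point $x$. To see this, take a closed interval $I\subset B(x,\rho(x)/2)$ of length $s=\rho(x)/4$. By (3) there is a monic $P$ of degree $m-1$, with zeros in $I$, such that $\int_IP^2d\nu\le1/(2s)$. Let $f=\varphi P$, where $0\le\varphi\le1$ is a standard bump supported inside $I$ and equal to $1$ on its middle third. All boundary terms vanish.

Since $f^{(m-1)}$ takes the values $0$ and $(m-1)!$ on $I$, we have $|f|_m^2\ge1/s$. Comparison with $u=0$ in (1) gives $\int e^2d\nu\le\int f^2d\nu\le1/(2s)$. So (5) with $v=f$ yields

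$$\frac1{2s}\le\int e^{(m)}f^{(m)}=\pm\int_Ie^{(j)}f^{(2m-j)}.$$

As $|f^{(i)}|\le Cs^{m-1-i}$ for $i\le2m$, it follows that $\|e^{(j)}\|_{p,I}\ge c\,\|\rho^{r-j}f^{(r)}\|_p$.

Nor can one take $h=\rho$ in (17) in general. Let $m=2$, $r=3$, $f=t^2/2$, and let $\mu$ have atoms at $0,\varepsilon,1-\varepsilon,1$. As $\lambda\to0$, we have $\rho(0),\rho(1)\to\varepsilon$, and $f_\lambda$ tends to the natural cubic spline. The usual three-term equations give $e''=-\varepsilon/(3-4\varepsilon)$ on the middle interval in the limit. Thus $\|e\|_p\ge c\varepsilon$ for small $\varepsilon$, whereas (17) with $h=\rho$ would give $O(\varepsilon^{2+1/p})$.

The lower bound in (16) involves all derivatives together. If the mass near an end point is not too large, each derivative separately carries the full boundary effect.

**Theorem 9.** *Let $h$ be as in Theorem 8(b), with $h_0=h(0)\le1/6$. Suppose that for some $K\ge1$ the number $s=h_0/K$ satisfies $s^{2m-1}\mu([0,s))\le\lambda$. Then for $f\in W_p^r$, $m<r\le2m$, $1\le p\le\infty$ and $0\le j\le m$,*

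$$\sum_{l=m}^{r-1}h_0^{\,l-j+1/p}|f^{(l)}(0)|\le C_K\big(\|(f-f_\lambda)^{(j)}\|_p+\|h^{r-j}f^{(r)}\|_p\big).$$

*The symmetric statement holds at $1$.*

*Proof.* Constants in this proof may depend on $K$. Put $I=[0,6h_0]$, $U=\|e\|_{\infty,[0,s]}$ and $F=s^{r-1}\|f^{(r)}\|_{1,I}$. By (4), $|f_\lambda^{(m)}|\le s^{-m}U$ on $[0,s]$.

Subtract the Taylor polynomial of $f_\lambda$ of degree $m-1$ from that of $f$ of degree $r-1$, both taken at $0$. The difference is bounded by $2U+F$ on $[0,s]$. Markov's inequality gives

$$\sum_{l=m}^{r-1}s^l|f^{(l)}(0)|\le C(U+F).\tag{19}$$

Since $h\asymp s$ on $I$, Hölder's inequality reduces the theorem to

$$U\le C\big(s^{j-1}\|e^{(j)}\|_{1,I}+F\big).\tag{20}$$

Let $j=0$. We may assume $U>F$. Then (19) and the bound on $f_\lambda^{(m)}$ give $|e^{(m)}|\le Cs^{-m}U$ on $[0,s]$, and hence $|e'|\le CU/s$ there. So $|e|\ge U/2$ on an interval of length $cs$, and (20) follows.

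Let $j\ge1$. Apply Lemma 5 to $e$ at $x=3h_0$, with scale $h(x)\in[3h_0/4,5h_0/4]$. The interval $I'=B(x,2h(x))$ lies in the interior of $I$. Thus the test function of the lemma satisfies, by (5),

$$\int ev\,d\nu=\pm\int f^{(r)}v^{(2m-r)}\pm\int e^{(j)}v^{(2m-j)}.$$

In either alternative, $\|e\|_{\infty,I'}$ is bounded by the right side of (20). On $I$, the function $e$ differs from a polynomial of degree less than $j$ by at most $Cs^{j-1}\|e^{(j)}\|_{1,I}$. Since $|I'|\ge|I|/2$, the bound extends from $I'$ to $I$. ∎

To compute $\rho$ in examples, divide an interval $I$ into $3m$ equal closed parts $J$. Then

$$\pi(I)\ge\Big(\frac{|I|}{3m}\Big)^{2m-2}\min_J\mu(J).\tag{21}$$

Indeed, one of the $m$ consecutive triples of parts has no zero of $P$ in its interior, and we integrate over its middle part.

**Corollary 10.** *Suppose that $\mu(B(x,2s))\le D\mu(B(x,s))$ for all $x\in[0,1]$ and $s>0$. Define $\tau=\tau(x)$ by $\tau^{2m-1}\mu(B(x,\tau))=\lambda$. For all sufficiently small $\lambda$, all $f\in W_p^r$ with $m<r\le2m$, $1\le p\le\infty$, and each $0\le j\le m$,*

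$$\|(f-f_\lambda)^{(j)}\|_p+\|\tau^{r-j}f^{(r)}\|_p\asymp\|\tau^{r-j}f^{(r)}\|_p+\sum_{z=0,1}\sum_{l=m}^{r-1}\tau(z)^{l-j+1/p}|f^{(l)}(z)|,$$

*with constants depending only on $m$ and $D$.*

*Proof.* A doubling measure has full support and no atoms, so $\tau$ is well defined and tends to $0$ with $\lambda$. The choice $P=(t-x)^{m-1}$ shows that $\tau\le\rho$.

Let $K\ge1$ and $s=K\tau(x)+\delta|x-y|$, so that $B(x,\tau(x))\subset B(y,s/\delta)$. If $s<1$, doubling and (21) give

$$s\,\pi(B(y,s))\ge c_Ds^{2m-1}\mu(B(x,\tau(x)))\ge c_DK^{2m-1}\lambda.$$

For a suitable $K=K(m,D)$ we conclude that $\rho(y)\le s$, which is also true if $s\ge1$. Hence the function (18) satisfies $\tau\le h\le K\tau$. Theorems 8(b) and 9 now apply. ∎

The corollary includes singular doubling measures. For the weight $d\mu=(t(1-t))^\alpha dt$, $\alpha\ge0$, we have $\max\tau\asymp\tau(0)=\tau(1)\asymp\lambda^{1/(2m+\alpha)}$. Suppose that $p>1$, $m-1\le k\le2m-2$, that $f\in W_p^{k+2}$ satisfies (2), and that $f^{(k+1)}$ is nonzero at some end point. Taking $r=k+2$ gives the exact order

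$$\|(f-f_\lambda)^{(j)}\|_p\asymp\lambda^{(k+1-j+1/p)/(2m+\alpha)},\qquad\lambda\to0,$$

with constants that also depend on $f$ and $\alpha$. For $\alpha=0$ and $p=2$ this is Theorem 1, with $H^{k+2}$ in place of $H^{2m}$ and with a matching lower bound.

We finish with smoothing splines. Let $S_{n,\lambda}$ be the regularizer for $\mu=\frac1n\sum_{i=1}^n\delta_{t_i}$, where $t_i=(2i-1)/2n$ and $n\ge m$.

**Corollary 11.** *Suppose that $\mu(J)\ge|J|/2$ for all closed intervals $J\subset[0,1]$ of length at least $\Delta$. Let $\lambda>0$ be arbitrary and put $\varepsilon=\lambda^{1/2m}+\Delta$. If $m-1\le k\le2m-2$, $1\le p\le\infty$, and $f\in W_p^{k+2}$ satisfies (2), then for $0\le j\le m$,*

$$\|(f-f_\lambda)^{(j)}\|_p\le C\Big(\varepsilon^{k+1-j+1/p}\big(|f^{(k+1)}(0)|+|f^{(k+1)}(1)|\big)+\varepsilon^{k+2-j}\|f^{(k+2)}\|_p\Big).\tag{22}$$

*This applies to $S_{n,\lambda}$ with $\Delta=2/n$. If moreover $p>1$ and $f^{(k+1)}$ is nonzero at some end point, then, with constants depending on $f$,*

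$$\|(f-S_{n,\lambda})^{(j)}\|_p\asymp\big(\lambda^{1/2m}+n^{-1}\big)^{k+1-j+1/p}\qquad\text{as }\lambda+n^{-1}\to0.\tag{23}$$

*Proof.* If $3m\varepsilon\le1$, then (21) gives $\lambda\le\pi([0,1])$ and $\rho\le3m\varepsilon$. We apply (17) with $h=3m\varepsilon$, $w=1$ and $r=k+2$. If $3m\varepsilon>1$, then (22) follows from Lemma 4 and Taylor's formula.

For the equally spaced nodes $\mu(J)\ge|J|-1/n$, so we may take $\Delta=2/n$. Also $\mu([0,s))\le2s$ for all $s$, and $\mu([0,s))=0$ for $s\le1/2n$. Hence $s^{2m-1}\mu([0,s))\le\lambda$ for

$$s=\varepsilon/6\le\max\big(\lambda^{1/2m}/2,\ 1/2n\big).$$

For small $\varepsilon$, Theorem 9 thus applies at both ends with $K=18m$. The interior term is of smaller order when $p>1$, and (23) follows. ∎

No restriction on the mesh ratio enters (22). Take any nodes, at least $m$ in number, such that every point of $[0,1]$ is within distance $d$ of one of them, and weight each node by the length of its Voronoi cell. Then $\mu(J)\ge|J|-2d$, so (22) holds with $\Delta=4d$.

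For $p=2$, (23) reads

$$|f-S_{n,\lambda}|_j^2\asymp(\lambda+n^{-2m})^{(2k+3-2j)/2m}.$$

By (22), the estimate $|f-S_{n,\lambda}|_j^2=O(\lambda^{(2k+3-2j)/2m})$ predicted in [16] holds whenever $\lambda n^{2m}$ stays bounded away from zero. By (23), this condition is also necessary when $f^{(k+1)}$ is nonzero at an end point.
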